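# Traffic Assignment with Recourse is Hard to Approximate when Travelers Share Link States

Claude

*Autonomous unpublished manuscript*

**Abstract**

In traffic assignment with recourse, travelers learn the states of the links leaving each node they reach and adapt their routes. The system optimum and its tolls can be found by convex programming if different travelers observe independent draws of these states. This paper studies the version in which all travelers observe the same draw. This version is also convex, but it is shown to be intractable even in acyclic networks with independent links, where routing a single traveler is easy. Suppose there is one origin-destination pair, one of the $n$ links is congestible, and the others are delay-free but may be closed. For every $\epsilon>0$, approximating the optimal or the equilibrium expected travel time within $2^{n^{1-\epsilon}}$ is PSPACE-hard. It is NP-hard if travelers are restricted to memoryless policies. The factor is nearly tight, since an all-or-nothing assignment achieves $2^{O(n)}$. For unrestricted policies and Bureau of Public Roads delay functions with all parameters in $[1/n,n]$, approximating the system optimum within any constant is PSPACE-hard and can be done in polynomial space. Finally, with two origins and piecewise linear delays, computing state-dependent tolls that perform within $2^{n^{1-\epsilon}}$ of the best flat toll on a single link is PSPACE-hard.

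**Keywords:** equilibrium with recourse; congestion pricing; supply-side uncertainty; hardness of approximation

## 1 Introduction

Traffic assignment models with recourse describe travelers who respond to incidents as they discover them. Unnikrishnan and Waller (2009) introduced two versions of the user equilibrium with recourse (UER). In one, different travelers at a node observe different draws of the adjacent link states. In the other, they all observe the same draw. We call these the *independent-observation* and *shared-state* models. Working with the former, Rambha et al. (2018) formulated the system optimum with recourse (SOR), showed that state-dependent marginal cost tolls induce it, and computed it using the Frank-Wolfe method with online shortest path subproblems.

An actual incident, however, is met by everyone who arrives while it lasts. These travelers are diverted together and reach the next bottleneck together, an effect that independent observations average away. It is therefore natural to ask whether the shared-state model can also be solved, or at least approximated, efficiently. There are reasons to expect so. The model is a convex program, its scenarios can be sampled, and in an acyclic network with independent links an online shortest path is found in one backward pass (Waller and Ziliaskopoulos, 2002; Nikolova and Karger, 2008). To our knowledge, its approximability has not been determined.

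The main contribution of this paper is a negative answer that is nearly tight. Let $n$ be the number of links and let TETT denote the total expected travel time. The following results concern acyclic networks with independent link states.

1. With one origin-destination (OD) pair, one congestible link, and other links that are either delay-free or closed, the optimal and equilibrium TETT are PSPACE-hard to approximate within $2^{n^{1-\epsilon}}$. For the memoryless policies used by Rambha et al. (2018), the same factor is NP-hard (Theorem 1). Sending everyone along one online shortest path achieves $2^{O(n)}$ (Proposition 2).
2. Both hardness results carry over to Bureau of Public Roads (BPR) delay functions in which only capacities are random. If all parameters lie in $[1/n,n]$, every constant factor remains PSPACE-hard for unrestricted policies (Theorem 2), and polynomial space suffices to approximate the optimum (Proposition 3).
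3. With two origins and piecewise linear delays, it is PSPACE-hard to compute state-dependent tolls that perform within $2^{n^{1-\epsilon}}$ of the best flat toll on one link (Theorem 3).

To see how the two models differ, consider a network with $k$ stages and one unit of demand. In each stage a traveler chooses one of two junctions. Each junction has an exit to the destination, which is closed with probability 0.5 at the first junction and 0.6 at the second. Travelers who find their exit closed proceed to the next stage. Those remaining after stage $k$ use a link with delay $x$, where $x$ is its flow. No other link has any delay.

With independent observations it is optimal always to choose the first junction. With shared states, this keeps all travelers together, and with probability $0.5^k$ they all reach the last link. Splitting them 60:40 in each stage is much better, because the fraction that proceeds then has second moment $0.5(0.6)^2+0.6(0.4)^2+2(0.3)(0.6)(0.4)=0.42$. As Table 1 shows, the independent-observation model can err by an exponential factor both in its prediction and in the routing it recommends.

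Table 1: TETT in the $k$-stage example.

| Routing | Observations | TETT |
|---|---|---|
| First junction only | Independent | $0.25^k$ |
| First junction only | Shared | $0.5^k$ |
| 60:40 split | Shared | $0.42^k$ |

Our results should be distinguished from the known hardness of routing a single traveler with recourse (Polychronopoulos and Tsitsiklis, 1996; Provan, 2003; Fried et al., 2013; Rambha et al., 2018). Those results rely on cycles or on correlation between links, and neither is present here. They also differ from the #P-hardness of two-stage stochastic linear programs (Dyer and Stougie, 2006; Hanasusanto et al., 2016), which concerns high accuracy. In the related area of mean-field games, Yardim et al. (2024) prove PPAD-completeness without monotonicity, while Perrin et al. (2020) prove that fictitious play converges in monotone games, even with common noise. The games considered here are monotone, and the common noise is observed only locally.

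The reduction starts from a theorem of Condon et al. (1997) on stochastic satisfiability. We first build a network in which choosing what to observe amounts to choosing a truth assignment, which gives a small gap in TETT. We then replace every congestible link by a rare closure that diverts its traffic into one common next copy of the network. The gaps of successive copies multiply, while their sizes only add. Amplifying a gap by self-composition is a classical idea (e.g., Karger et al., 1997), and the relation between random closures and quadratic flow energy is familiar in percolation theory (Lyons, 1992; Benjamini et al., 1998).

Section 2 introduces the model. Section 3 gives the convex formulations and two upper bounds. Section 4 proves the hardness of approximation, Section 5 treats tolls, and Section 6 summarizes the findings and lists open questions.

## 2 Preliminaries

Let $G=(N,A)$ be an acyclic network with $n=|A|$ links, origin $o$, destination $v$, and infinitely divisible demand $d$. Unless stated otherwise, $d=1$. Parallel links are allowed. Each link $e$ has finitely many states with known rational probabilities, and different links are independent. In state $s$, the link is either closed or has a continuous, nonnegative, nondecreasing delay function $t_e^s$. Every node other than $v$ has an outgoing link that is never closed.

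A *scenario* $\omega=(\omega_e)_{e\in A}$ lists the states of all links and is common to all travelers. On reaching a node, a traveler observes the states of its outgoing links, but not their flows. A *policy* $\pi$ maps the traveler's history of links used and states observed to an outgoing link that is not closed. It is *memoryless* if it depends only on the current node and the states observed there. Let $\Pi$ and $\Pi^0\subseteq\Pi$ be the finite sets of all policies and of memoryless policies. Let $P_\pi(\omega)$ be the path that $\pi$ follows in scenario $\omega$.

A feasible flow $\mathbf y$ assigns $y_\pi\ge0$ travelers to each policy, with $\sum_\pi y_\pi=d$. It determines random link flows and expected policy costs

$$x_e(\omega)=\sum_{\pi:\,e\in P_\pi(\omega)}y_\pi,\qquad C_\pi(\mathbf y)=\mathbb E\sum_{e\in P_\pi(\omega)}t_e^{\omega_e}(x_e(\omega)).\tag{1}$$

Only Section 5 uses a second origin, with the usual extension of these definitions.

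An integer $\beta\ge1$ is fixed throughout. We use three kinds of links:

- A *free link* has zero delay.
- A *switch* is either open with zero delay or closed.
- A *congestible link* has one state, with delay $a_ex^\beta$.

In a *BPR network*, no link is ever closed and every delay function has the form $\tau+ax^\beta$ with $\tau,a>0$. The standard BPR function has $\beta=4$, and a change in capacity changes only $a$. A BPR network is *moderate* if all its values $\tau$, $a$, and state probabilities lie in $[1/n,n]$.

To approximate a quantity $Z$ within a factor $K$ means to output a number in $[Z,KZ]$.

## 3 SOR and UER with Shared States

The SOR problem is to minimize

$$\mathrm{TETT}(\mathbf y)=\sum_\pi y_\pi C_\pi(\mathbf y)=\mathbb E\sum_{e\in A}x_e(\omega)\,t_e^{\omega_e}(x_e(\omega)).\tag{2}$$

A flow is a UER if every used policy has minimal expected cost. We write $\mathrm{SOR}(G)$ for the optimal TETT and $\mathrm{UER}(G)$ for the TETT at an equilibrium. We write $\mathrm{SOR}^0(G)$ and $\mathrm{UER}^0(G)$ when travelers are restricted to $\Pi^0$. Clearly $\mathrm{SOR}(G)\le\mathrm{SOR}^0(G)$. The first proposition is the standard potential argument.

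**Proposition 1.** *If all delays have the form $\tau+ax^\beta$ with $\tau,a\ge0$, then $\mathrm{SOR}(G)\le\mathrm{UER}(G)\le(\beta+1)\mathrm{SOR}(G)$. If every $\tau$ is zero, then $\mathrm{UER}(G)=\mathrm{SOR}(G)$. The same holds for memoryless policies.*

*Proof.* The convex function $\Phi(\mathbf y)=\mathbb E\sum_e\int_0^{x_e(\omega)}t_e^{\omega_e}(x)\,dx$ has partial derivatives $C_\pi(\mathbf y)$, so its minimizers are exactly the equilibria. Moreover $\Phi\le\mathrm{TETT}\le(\beta+1)\Phi$, and the second inequality is an equality when every $\tau$ is zero. ■

The next two propositions are the upper bounds against which the hardness results should be measured.

**Proposition 2.** *Suppose all delays are polynomials of degree at most $\beta$ with nonnegative coefficients. Assigning all demand to an online shortest path for the fixed link costs $t_e^s(1)$ gives a TETT of at most $3^{(\beta+1)n/3}\,\mathrm{SOR}(G)$. This policy is memoryless and can be computed in polynomial time.*

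*Proof.* The TETT of an all-or-nothing assignment to $\pi$ is $\mathbb E\sum_{e\in P_\pi(\omega)}t_e^{\omega_e}(1)$. Since the network is acyclic and the links are independent, backward recursion over the nodes finds a memoryless policy that minimizes this quantity over $\Pi$.

Let $\mathbf y$ be optimal. Define a policy $\hat\pi$ that always takes the link chosen by the largest share of those travelers in $\mathbf y$ who have the same history. On every link of $P_{\hat\pi}(\omega)$ we have $x_e(\omega)\ge1/\Delta$, where $\Delta\le3^{n/3}$ is the product of the positive out-degrees. Hence

$$\mathrm{TETT}(\mathbf y)\ge\mathbb E\sum_{e\in P_{\hat\pi}(\omega)}\Delta^{-1}t_e^{\omega_e}(\Delta^{-1})\ge\Delta^{-(\beta+1)}\,\mathbb E\sum_{e\in P_{\hat\pi}(\omega)}t_e^{\omega_e}(1).\qquad■$$

**Proposition 3.** *In moderate BPR networks, $\mathrm{SOR}(G)$ can be approximated within $1+\epsilon$ using space polynomial in $n$ and $1/\epsilon$.*

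*Proof.* Apply the Frank-Wolfe method to (2) with step sizes $2/(i+2)$. The curvature constant is at most $\beta(\beta+1)n^2$, so the error after $T$ steps is at most $2\beta(\beta+1)n^2/(T+2)$ (Jaggi, 2013, Theorem 1). Since $\mathrm{SOR}(G)\ge1/n$, polynomially many steps suffice.

The $i$th iterate is a mixture of policies $\pi_1,\dots,\pi_i$ with known weights. These policies need not be stored. The decision of $\pi_i$ at a given history is recomputed by depth-first backward induction on the tree of histories. Each leaf value is a sum of marginal costs over scenarios, and each term is evaluated by recursive calls to $\pi_1,\dots,\pi_{i-1}$. There are at most $T$ nested levels of such calls. Each level uses polynomial space and rational numbers of polynomial length. ■

## 4 Hardness of Approximation

**Theorem 1.** *Fix $\epsilon>0$. Consider acyclic networks with one OD pair in which one link has delay $x^\beta$ and all others are free links or independent switches. Approximating $\mathrm{SOR}$ or $\mathrm{UER}$ within $2^{n^{1-\epsilon}}$ is PSPACE-hard. Approximating $\mathrm{SOR}^0$ or $\mathrm{UER}^0$ within the same factor is NP-hard.*

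The proof occupies Sections 4.1–4.3.

### 4.1 Gated Formulas

A *stochastic formula* is a 3-CNF formula whose variables are set in a fixed order. Some are set by a player, who sees all earlier values, and the others by fair coins. Its *value* is the largest expected fraction of satisfied clauses that the player can achieve. We use the following published results.

> There is a constant $\gamma_0\in(0,1)$ such that, given a stochastic formula and a rational number $a$, it is PSPACE-hard to distinguish value at least $a$ from value at most $a-\gamma_0$ (Condon et al., 1997). For formulas without random variables, it is NP-hard (Arora et al., 1998).

A switch can remove an option but cannot force a traveler to take it. We therefore use a variant in the spirit of Papadimitriou (1985). In a *gated formula*, the player sets every variable, but some variables have a gate. Each gate is independently open with probability 1/2 and is revealed when its variable is reached. A gated variable can be set to true only if its gate is open. Let $U$ denote the fraction of clauses left unsatisfied.

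**Proposition 4.** *There is a rational constant $\gamma\in(0,1/24]$ for which the following cases are PSPACE-hard to distinguish, given a gated formula with $M$ clauses and a rational $\alpha\in[0,1]$.*

- *YES: some strategy achieves $U\le\alpha$ with probability at least $1/2$.*
- *NO: every strategy has $U<\alpha+4\gamma$ with probability at most $\sigma=\exp(-2\gamma^2\sqrt M)$.*

*We may assume that $M$ exceeds any given constant, that each clause has exactly three literal occurrences (with repetition allowed), and that each variable occurs in at most $\sqrt M$ clauses. Without gates, the problem is NP-hard.*

*Proof.* Choose $\gamma\le\gamma_0/24$. Start with a stochastic formula with $M_0$ clauses, duplicating all clauses if $M_0$ is small. Give each random variable $X$ a gate. If $X$ occurs in $j$ clauses, add $j$ copies of the clause $X\vee X\vee X$. The result has $M_1\le4M_0$ clauses.

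Suppose a strategy sets $X$ to false while its gate is open. Setting it to true and otherwise playing as before gains $j$ clauses and loses at most $j$. Hence it is optimal to set every gated variable to true whenever possible, and these variables then behave as fair coins. The least expected fraction of unsatisfied clauses is therefore at most $\alpha_1$ in one case and at least $\alpha_1+6\gamma$ in the other, for a computable $\alpha_1$.

Now play $M_1$ disjoint copies in succession, so that $M=M_1^2$, and put $\alpha=\alpha_1+\gamma$. In the second case, the bound $\alpha_1+6\gamma$ applies to each copy conditionally on the preceding ones. Both claims follow from the Azuma-Hoeffding inequality. If $\alpha>1$, the second case is impossible, so we may assume $\alpha\le1$. ■

### 4.2 A Network with a Small Gap

Take an instance from Proposition 4 with $q$ variables. The construction has a parameter $\lambda$, for which we use two settings.

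- In the *general setting*, $\lambda=\gamma$.
- In the *memoryless setting*, the formula has no gates and $\lambda=1/(6M)\le\gamma$.

Define

$$p_0=\Big(1-\frac\gamma M\Big)^{M},\qquad p_1=\gamma\Big(1-\frac\gamma M\Big)^{M-1},\qquad h=p_0+p_1\lambda(\alpha+3\gamma),\qquad B=\frac M\lambda.\tag{3}$$

Among $M$ switches that are each open with probability $\gamma/M$, none is open with probability $p_0$ and exactly one with probability $p_1\ge\gamma/2$. Two or more are open with probability at most $\gamma^2/2\le\gamma p_1$. Also $1-\gamma\le h\le1-\gamma/4$.

The network $H$ contains a *chain* with nodes $u_0,\dots,u_q$. Two paths join $u_{i-1}$ to $u_i$. The *true path* passes through one node for each positive occurrence of variable $i$, and the *false path* through one node for each negative occurrence. If the variable is gated, the first link of the true path is a switch that is open with probability 1/2. All other chain links are free.

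For each of the $3M$ occurrence nodes $z$ there is a further node $w_z$. There are also *dispatchers* $D_1,\dots,D_M$, clause nodes $K_1,\dots,K_M$, and nodes $o,f,g,v$. Table 2 lists the remaining links. Its last two columns are used in the proof below. The network is acyclic and has $O(M^2)$ links.

Table 2: Links of $H$ outside the chain.

| Links | Description | Reference flow $\bar x_e$ | Price $\ell_e$ |
|---|---|---|---|
| $(o,u_0),(o,z),(o,u_q),(o,f)$ | free | | 0 |
| $(z,f),(g,D_i),(D_i,f)$ | free | | 0 |
| $(K_j,w_z)$ for $z$ in clause $j$ | free | | 0 |
| $(z,w_z)$ | *exit switch*, open with probability $\lambda$ | | 0 |
| $(D_i,K_j)$ for all $i,j$ | switch, open with probability $\gamma/M$ | | 0 |
| $(w_z,v)$ | delay $x^\beta$ | 1 if $(z,w_z)$ is open, else 0 | $\bar x_e$ |
| $(u_q,g)$ | delay $(1-h)(x/M)^\beta$ | $M$ | $1-h$ |
| $(g,v)$ | delay $h(x/M)^\beta$ | $M$ | $h$ |
| $(f,v)$ | delay $(x/B)^\beta$ | $B$ | 1 |

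The idea is that $(w_z,v)$ is busy exactly when the exit switch at $z$ is open, which only a traveler who has visited $z$ can know. A dispatcher offers a random clause. The offer is worth its price only to a traveler who has visited an occurrence in sufficiently many clauses.

**Proposition 5.** *Let $d_H=B+M+3\lambda M$ and $V=d_H^{-\beta}$. There is a constant $c_0>0$, depending only on $\beta$ and $\gamma$, such that for $\xi=c_0\lambda^3$ and all large $M$,*

$$\text{YES}\ \Rightarrow\ \mathrm{SOR}(H)\le(1-4\xi)V,\qquad\text{NO}\ \Rightarrow\ \mathrm{SOR}(H)\ge(1-\xi)V.$$

*In the memoryless setting, the first bound also holds for $\mathrm{SOR}^0(H)$.*

*Proof.* TETT is homogeneous of degree $\beta+1$ in the flow. We may therefore use demand $d_H$ and prove the bounds with $d_H$ in place of $V$.

The price of a congestible link is its delay at the reference flow, $\ell_e=a_e\bar x_e^\beta$. By Taylor's theorem,

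$$a_ex_e^{\beta+1}=(\beta+1)\ell_ex_e-\beta\ell_e\bar x_e+R_e,\qquad 0\le R_e\le\tbinom{\beta+1}{2}a_e\max(x_e,\bar x_e)^{\beta-1}(x_e-\bar x_e)^2.\tag{4}$$

Let $L_\pi$ be the expected price of the path taken by $\pi$. Since $\mathbb E\sum_e\ell_e\bar x_e=3\lambda M+M+B=d_H$, summing (4) gives

$$\mathrm{TETT}(\mathbf y)=d_H+(\beta+1)\sum_\pi y_\pi(L_\pi-1)+\sum_e\mathbb E R_e.\tag{5}$$

Every usable path that avoids the dispatchers has price exactly 1.

*The NO case.* Fix any $\pi\in\Pi$. Set variable $i$ to true if the traveler leaves $u_{i-1}$ along the true path, and to false otherwise. For any fixed states of the exit switches, this is a legal strategy for the gated formula. Hence $U\ge\alpha+4\gamma$ except with probability $\sigma$.

Call a clause *unvisited* if the traveler has visited none of its occurrence nodes. Every visited occurrence is true under this assignment, except possibly those of the one variable at which the traveler entered the chain. Thus the fraction of unvisited clauses is at least $U-1/\sqrt M\ge U-\gamma$.

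Condition on a history in which the traveler moves from $g$ to a dispatcher and $U\ge\alpha+4\gamma$. With probability $p_0$ no switch at the dispatcher is open, and the remaining price is 1. With probability at least $p_1(\alpha+3\gamma)$ exactly one is open and it leads to an unvisited clause. The exit switches of that clause have not been observed, so the expected remaining price is then at least $\lambda$, whatever the traveler does. The conditional expected price of the whole path is therefore at least

$$(1-h)+p_0+p_1\lambda(\alpha+3\gamma)=1.$$

Prices are nonnegative, so $L_\pi\ge1-\sigma$. By (5), every flow has $\mathrm{TETT}\ge(1-(\beta+1)\sigma)d_H$.

*The YES case.* We define *probe* policies $\pi_1,\dots,\pi_M$. Each enters the chain at $u_0$, follows the strategy given by Proposition 4, and continues to $g$. If $U>\alpha$, it takes $(g,v)$. Otherwise $\pi_i$ goes to $D_i$ and takes the first open switch there, or $(D_i,f)$ if there is none.

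At a clause node, let $z$ be the first visited occurrence of the clause, or its first occurrence if the clause is unvisited. Let $z'$ be the first of its other occurrences. The probe goes to $w_z$ unless it has seen that $(z,w_z)$ is open, in which case it goes to $w_{z'}$. The assignment is independent of the exit switches, so the expected price from the clause node is $\lambda^2$ for a satisfied clause and $\lambda$ otherwise. The expected price from the dispatcher is thus at most

$$p_0+p_1(\lambda\alpha+\lambda^2)+\gamma p_1\lambda\le h-b,\qquad\text{where }b=p_1\lambda\gamma\ge\lambda\gamma^2/2.\tag{6}$$

A probe reaches its dispatcher with probability at least 1/2, so $L_{\pi_i}\le1-b/2$.

In the memoryless setting, the strategy is a fixed assignment with $U\le\alpha$, and we modify the probes. A probe that sees an open exit switch at $z$ leaves at once by $(z,f)$. At a clause node it always goes to $w_z$, with $z$ chosen as before. These policies are memoryless. They reach the dispatcher with probability at least $1-3M\lambda=1/2$, and on that event every satisfied clause has price 0. So (6) and the bound $L_{\pi_i}\le1-b/2$ still hold.

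For $\delta\in(0,1]$, assign the demand as follows:

- $\delta$ units to each probe;
- $M$ units to the path $o,u_q,g,v$;
- for each $z$, one unit that takes $(o,z)$ and then the exit switch if it is open, and $(z,f)$ otherwise;
- the remaining $B-3M(1-\lambda)-\delta M\ge0$ units to the path $o,f,v$.

All policies other than the probes are memoryless and have $L_\pi=1$. It remains to bound the remainders in (4). Implied constants depend only on $\beta$.

On $(u_q,g)$ and $(g,v)$ we have $0\le x_e-M\le\delta M$, so $R_e=O(\delta^2M)$.

On $(f,v)$, the difference $x_e-B$ is within $\delta M$ of $3\lambda M$ minus the number of open exit switches. Hence $\mathbb E(x_e-B)^2\le6\lambda M+2\delta^2M^2$. Since $x_e\le d_H\le2B$, we get $\mathbb ER_e=O(\lambda^2+\delta^2M)$.

On $(w_z,v)$ we have $0\le x_e-\bar x_e\le\delta J$, where $J$ is the number of open switches entering the clause node of $z$. The variable $J$ is binomial with mean $\gamma$, so each of its moments is bounded independently of $M$. Thus $\mathbb ER_e=O(\delta^2)$ on each of these $3M$ links.

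By (5), there is an integer $c\ge1$ depending only on $\beta$ such that

$$\mathrm{TETT}\le d_H-M\delta b+c(\delta^2M+\lambda^2).$$

Take $\delta=b/(2c)$. For $M\ge32c^2/\gamma^4$, the right-hand side is at most $d_H-M\lambda^2\gamma^4/(32c)$. Since $d_H\le2M/\lambda$, this is at most $(1-4\xi)d_H$ with $c_0=\gamma^4/(256c)$. Finally, $\lambda\ge1/(6M)$ implies $(\beta+1)\sigma\le\xi$ for large $M$, which completes the NO case. ■

### 4.3 Replacing Congestion by Closures

Let $H$ be any network of free links, switches, and $r\ge1$ congestible links with coefficients $a_e\le1$. Fix $\theta\in(0,1)$ and let $\kappa=\theta^\beta/r$. A *stage* is obtained from $H$ by adding a node $o'$ and replacing each congestible link $e=(i,j)$ by a new node $m_e$ and three links:

- a free link $(i,m_e)$;
- a *new switch* $(m_e,j)$, closed with probability $\kappa a_e$;
- a free link $(m_e,o')$.

The network $G_k$ consists of $k$ independent stages with a common destination $v$. The node $o'$ of each stage is the origin of the next, and the node $o'$ of the last stage is joined to $v$ by a link with delay $x^\beta$. This is the only congestible link of $G_k$, and $G_k$ is acyclic.

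**Proposition 6.** *For every $k\ge1$,*

$$\big((1-\theta)^{\beta+1}\kappa\,\mathrm{SOR}(H)\big)^k\le\mathrm{SOR}(G_k)\le\big(\kappa\,\mathrm{SOR}(H)+\kappa^2r^2\big)^k.$$

*The second inequality also holds with $\mathrm{SOR}^0$ on both sides.*

*Proof.* For a unit flow entering one stage, let $X$ be the random mass that reaches $o'$.

For the upper bound, take a unit flow $\mathbf y$ on $H$. In a stage, let travelers follow their policies from $H$ and turn to $o'$ only when they meet a closed new switch. If no new switch is closed, then $X=0$. If only the one at $m_e$ is closed, then $X=x_e$. Two or more are closed with probability at most $\kappa^2r^2$, and always $X\le1$. Hence

$$\mathbb EX^{\beta+1}\le\kappa\,\mathrm{TETT}(\mathbf y)+\kappa^2r^2.$$

In $G_k$, assign mass $y_{\pi_1}\cdots y_{\pi_k}$ to the policy that uses $\pi_i$ in stage $i$. The flow on the last link is then a product of $k$ independent copies of $X$, which proves the bound. These policies are memoryless if those used by $\mathbf y$ are.

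For the lower bound, first consider any unit flow in one stage. Let $\omega$ be the states of the switches inherited from $H$. When all new switches are open, let $\varphi_e(\omega)$ be the mass reaching $m_e$ and $\varphi(\omega)$ the mass reaching $o'$. Suppose instead that the new switch at $m_e$ is the only one closed. It cannot be observed before $m_e$ is reached, so the same mass $\varphi_e(\omega)$ arrives there, and all of it must go to $o'$. Therefore

$$\mathbb EX^{\beta+1}\ge(1-\kappa r)\Big(\mathbb E\varphi^{\beta+1}+\kappa\sum_ea_e\mathbb E\varphi_e^{\beta+1}\Big).\tag{7}$$

Now construct a flow on $H$. Travelers behave as they would in the stage with all new switches open. Those who would turn from $m_e$ to $o'$ instead finish link $e$ and complete their trips arbitrarily. The resulting link flows satisfy $x_e\le\varphi_e+\varphi$, so by convexity

$$x_e^{\beta+1}\le(1-\theta)^{-\beta}\varphi_e^{\beta+1}+\theta^{-\beta}\varphi^{\beta+1}.$$

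Multiply by $\kappa a_e$, sum over $e$, and use $\kappa\theta^{-\beta}\sum_ea_e\le1$ to obtain

$$\kappa\,\mathrm{SOR}(H)\le(1-\theta)^{-\beta}\Big(\mathbb E\varphi^{\beta+1}+\kappa\sum_ea_e\mathbb E\varphi_e^{\beta+1}\Big).\tag{8}$$

Since $\kappa r\le\theta$, (7) and (8) give $\mathbb EX^{\beta+1}\ge\rho$, where $\rho=(1-\theta)^{\beta+1}\kappa\,\mathrm{SOR}(H)$.

Finally, take any flow on $G_k$. Let $X_i$ be the mass reaching the node $o'$ of stage $i$, with $X_0=1$. Condition on all states in the first $i-1$ stages. This fixes $X_{i-1}$ and the history of every traveler who enters stage $i$. These travelers therefore form a feasible flow of mass $X_{i-1}$ in that stage, whose states are independent of the conditioning. The conditional expectation of $X_i^{\beta+1}$ is thus at least $\rho X_{i-1}^{\beta+1}$. By induction, $\mathrm{TETT}=\mathbb EX_k^{\beta+1}\ge\rho^k$. ■

*Proof of Theorem 1.* Apply Proposition 6 to the network of Section 4.2, with $r=3M+3$ and $\theta=\xi V/((\beta+1)r)$. Then $\kappa r^2\le\xi V$ and $(1-\theta)^{\beta+1}\ge1-\xi$. Put $Z=((1-3\xi)\kappa V)^k$. Since $(1-\xi)^2\ge(1+\xi)(1-3\xi)$ and $1+\xi\ge2^\xi$, Proposition 5 yields

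$$\text{YES}\ \Rightarrow\ \mathrm{SOR}(G_k)\le Z,\qquad\text{NO}\ \Rightarrow\ \mathrm{SOR}(G_k)\ge2^{\xi k}Z.\tag{9}$$

In the memoryless setting, (9) also holds for $\mathrm{SOR}^0$. The YES flow is memoryless, and $\mathrm{SOR}^0\ge\mathrm{SOR}$ gives the NO bound.

The network $G_k$ has $n=O(kM^2)$ links, and $1/\xi=O(M^3)$. Taking $k$ to be a sufficiently large fixed power of $M$ gives $\xi k>n^{1-\epsilon}$, and the construction takes polynomial time. The general setting proves PSPACE-hardness and the memoryless setting proves NP-hardness. By Proposition 1, the equilibrium values equal the optimal values. ■

Theorem 1 is unchanged if travelers see the actual travel times on outgoing links, since in $G_k$ these reveal nothing beyond the states before the last link. It also does not require disruptions to last long. Subdivide links so that all paths from $o$ to any given node other than $v$ have equally many links. Suppose that each link takes one period to cross and that all states are redrawn every period. Travelers who depart together then face exactly the model of Section 2.

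### 4.4 BPR Delay Functions

The networks above have zero delays, closed links, and exponentially small optimal values. The first two features can be removed at no loss. The third can be removed if one asks only for constant factors.

**Theorem 2.** *Consider acyclic BPR networks with one OD pair and independent links, each having at most two states that differ only in capacity.*

*(a) Both hardness statements of Theorem 1 hold for these networks.*

*(b) For every constant $K$, approximating $\mathrm{SOR}$ or $\mathrm{UER}$ within $K$ is PSPACE-hard even if the network is moderate.*

*Proof.* Take $G_k$ and $Z$ from (9), and let $\zeta=Z/(2n)$. Form a BPR network $G'$ by giving

- free links and open switches the delay $\zeta+\zeta x^\beta$;
- closed switches the delay $\zeta+n^\beta x^\beta$;
- the last link the delay $\zeta+x^\beta$.

Every flow on $G_k$ is feasible on $G'$, and its TETT increases by at most $2n\zeta=Z$.

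Conversely, take a flow on $G'$ and let $x$ be its flow on the last link. In $G_k$, let travelers behave in the same way until they would use a closed switch, and then complete their trips arbitrarily. The mass $\varphi$ of such travelers is at most the sum of the flows on closed switches, so $\varphi^{\beta+1}\le n^\beta\sum_{e\text{ closed}}x_e^{\beta+1}$. Therefore

$$\mathrm{SOR}(G_k)\le\mathbb E(x+\varphi)^{\beta+1}\le2^\beta\,\mathbb E\big(x^{\beta+1}+\varphi^{\beta+1}\big)\le2^\beta\,\mathrm{TETT},$$

where the last term is the TETT on $G'$. The gap in (9) thus shrinks by a factor of at most $2^{\beta+1}$ for the optimum, and by a further $\beta+1$ for the equilibrium (Proposition 1). Increasing $k$ absorbs this loss and proves (a).

For (b), use the general setting. There $\xi$ is a constant, so a constant $k$ makes the gap exceed $K$. All delay parameters and state probabilities of $G'$ then lie between $1/\mathrm{poly}(M)$ and $\mathrm{poly}(M)$. Adding polynomially many links that cannot be reached from $o$ makes the network moderate. ■

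Part (b) also rules out routing well without computing the optimal value. Suppose each traveler runs a polynomial-time algorithm that selects the next link from the instance, the history, and a private random string. Given $\omega$, the quantity $x_e(\omega)^j$ is the probability that $j$ independent runs all use $e$. In a moderate network, the resulting TETT can therefore be estimated within a factor of 2 by polynomially many simulations. Hence no such algorithm is always within a constant factor of the SOR unless PSPACE = BPP.

## 5 Computing Tolls

Following Rambha et al. (2018), a *state-dependent toll* assigns a number to each link and state. This number is added to the delay in (1) but is not counted in TETT. A *flat toll* has the same value in every state.

Hardness of the assignment problem does not by itself make pricing hard. In the networks of Theorem 1, zero tolls are optimal. In BPR networks, the demand-independent charges $-\beta\tau/(\beta+1)$ of Colini-Baldeschi et al. (2018) make the tolled potential proportional to TETT in every scenario, so they are optimal if subsidies are allowed. The next result shows that one piecewise linear link changes this.

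**Theorem 3.** *Fix $\epsilon>0$. Consider acyclic networks with two origins and one destination whose links are free links, independent switches, and three single-state links with convex piecewise linear delays. It is PSPACE-hard to compute state-dependent tolls under which some equilibrium has a TETT within $2^{n^{1-\epsilon}}$ of that guaranteed by the best flat toll on a single link. With memoryless policies, the problem is NP-hard.*

*Proof.* Take $\beta=1$ in (9) and let $Q=2^{\lfloor\xi k/2\rfloor}$. Multiply the delay of the last link of $G_k$ by $1/(QZ)$. The resulting network $G$ has optimal value at most $1/Q$ in the YES case and at least $Q$ in the NO case.

Keep the unit demand at $o$ and add a second origin $o_2$ with demand $Q$. Add a free link $(o,o_2)$ and two links $e_1,e_2$ from $o_2$ to $v$, with delays $\max(x-Q,0)$ and $x$. No random state is observed at $o$ or $o_2$, so the flows $x_1,x_2$ on these two links do not depend on the scenario. For any tolls, let $T$ be the toll on $e_1$ minus the toll on $e_2$.

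*The YES case.* Charge 2 on $(o,o_2)$ and nothing elsewhere. If a mass $\mu\le1$ uses $G$ at equilibrium, its cost per traveler is at most $\mu/Q\le1$, by Proposition 1 and homogeneity. So nobody uses $(o,o_2)$, all demand at $o_2$ takes $e_1$ without delay, and $\mathrm{TETT}\le1/Q$.

In contrast, consider any equilibrium under tolls with $T\ge1/4$. If $e_1$ is used, then $x_2\ge T$. Otherwise $x_2\ge Q$. In either case $\mathrm{TETT}\ge1/16$.

*The NO case.* Charge 1 on $e_1$ and nothing elsewhere. Since $x_1+x_2\le Q+1$, every equilibrium has $x_1\le Q$ and $x_2\le1$. Travelers using $G$ could instead take $e_1$, so their expected cost is at most 1. Thus $\mathrm{TETT}\le2$.

In contrast, consider any equilibrium under tolls with $T<1/4$. If at least half a unit uses $G$, then $\mathrm{TETT}\ge Q/4$. Otherwise $x_1+x_2>Q+1/2$. If $x_1\le Q+1/8$, then $x_2>3/8$, and $e_2$ would be used although it costs more than $e_1$. Hence $x_1>Q+1/8$ and $\mathrm{TETT}\ge Q/8$.

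It follows that tolls performing within a factor less than $Q/16$ of the best single flat toll have $T<1/4$ exactly in the YES case. For $k$ a sufficiently large power of $M$, we have $Q/16>2^{n^{1-\epsilon}}$. The two settings of Section 4.2 give the two statements. ■

## 6 Summary

This paper determined, up to a factor $n^\epsilon$ in the exponent, how well traffic assignment with recourse can be approximated in polynomial time when travelers share link states. The result concerns acyclic networks with one OD pair, independent links, and polynomial delays of fixed degree with nonnegative coefficients. An all-or-nothing assignment achieves $2^{O(n)}$, while $2^{n^{1-\epsilon}}$ is PSPACE-hard, and NP-hard for memoryless policies. On the networks of Theorem 1, the independent-observation model is solved by one backward pass that minimizes the probability of reaching the congestible link. The assumption of independent observations is therefore essential to its tractability, even when cycles and resets play no role. With two origins and piecewise linear delays, computing useful state-dependent tolls is equally hard.

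These are worst-case results, and several questions remain. (1) For moderate BPR networks, it is open whether a factor $n^\epsilon$ can be achieved in polynomial time, and whether constant factors are hard for memoryless policies. (2) Proposition 3 covers only moderate networks, and we do not know whether the approximation problem of Theorem 1 can be solved in polynomial space. (3) The hard instances are nonplanar and have severe disruptions, so approximation schemes may exist for planar networks or bounded capacity losses. (4) The reduction uses the fact that travelers must choose what to observe. It does not apply when all upstream states are broadcast, a case relevant to connected vehicles.
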